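# Mixing Forward and Backward TD for Successor States: The Best Possible Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successor state matrix $M$ solves a forward and a backward Bellman equation. Blier, Tallec and Ollivier observed that averaging the two temporal difference (TD) updates lowers the multiplicity of the slowest mode, but leaves its relaxation time equal to the horizon $H$. We study how much an arbitrary mixture of the two updates can gain at equal cost.

The gain can be exponential. With uniformly sampled transitions, a mixture built from a random ranking of the $S$ states converges in time $O(G\log^2S)$ on every process, where $G$ is the largest diagonal entry of $M$. It uses no knowledge of the dynamics. On-policy, the speedup survives sampling noise.

Conversely, on a doubly stochastic process, every mixture needs time at least half the smallest diagonal entry of $M$, and at least of order $\log^2H$. For homogeneous processes we determine the optimum up to an absolute constant.

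Finally, the sampled Bellman–Newton update cannot match this first-order method. On a cycle it needs at least order $S^{1/4}$ sweeps for any learning rates, whereas order $\log^2S$ sweeps of ranked TD suffice.

## 1 Introduction, Overview of Results

The *successor state matrix* $M=(\mathrm{Id}-\gamma P)^{-1}$ records the discounted time that a Markov process spends at each state, from each starting state [Day93]. It satisfies
$$M=\mathrm{Id}+\gamma PM\qquad\text{and}\qquad M=\mathrm{Id}+\gamma MP .$$
Each equation yields a TD algorithm. Each algorithm needs about $H=1/(1-\gamma)$ sweeps, a *sweep* being $S^2$ updates of single entries.

Blier, Tallec and Ollivier [BTO21] propose two ways to go faster.

- Averaging the two updates reduces the multiplicity of the slowest eigenvalue from $S$ to $1$. The eigenvalue itself remains $1-\gamma$ (their Section 9.2).
- The Bellman–Newton operator has an asymptotic rate independent of the environment. In their experiments, this advantage disappears once the updated entries are sampled (their Section 7.4).

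Here we show that the first result can be improved enormously, and we find the limit of that improvement. We also prove that sampling does slow down Bellman–Newton.

**Overview of results.** The relevant quantity turns out to be $M_{xx}$, the expected discounted number of visits of the process to its own starting point. It is never larger than $H$, and it is often bounded while $H$ is large.

- We describe every mixture of the two updates by a pair of random walkers (Proposition 2). The obvious mixtures gain essentially nothing (Proposition 3).
- We introduce *ranked TD*. Its convergence time is $O(\max_xM_{xx}\cdot\log^2S)$, so the slow eigenvalue itself moves (Theorem 5). We also bound its error with sampled transitions (Theorem 6).
- On doubly stochastic processes, no mixture has convergence time below $\frac12\min_xM_{xx}$ or below $\frac1{100}\log_2^2H$, even if it is tuned to the process (Theorem 7).
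- For homogeneous processes, such as random walks on groups, we give a formula for the optimal average convergence time, up to an absolute constant (Theorem 8). On tori whose mixing time matches the horizon, it is of order $\sqrt H$, $\log^3H$ and $\log^2H$ in dimension one, two, and three or more (Corollary 9).
- On a directed cycle with $H=S$, the sampled Bellman–Newton update needs $\Omega(S^{9/4})$ steps (Theorem 10). Ranked TD needs $O(S^2\log^2S)$.

**Some related work.** Pitis [Pit18] combined row and column TD updates experimentally, and [BTO21] gave the eigenvalue analysis above. I know of no earlier result in which such a combination improves the order of the convergence time. Recent finite-sample bounds for successor features [Pen26] concern the forward update. Transitive RL [POAL25] obtains logarithmic recursion depth in deterministic environments, by multiplying values along a stored trajectory. Ranked TD is linear and uses single transitions.

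The closest earlier idea comes from shortest paths. Bernstein [Ber16] and Karczmarz and Sankowski [KS21] use a hierarchy of hub sets, which can be sampled as in [UY91]. Distances to and from sparse hubs then shorten the Bellman–Ford runs for denser hubs. Ranked TD can be seen as a version of this idea for stochastic processes, with fixed sampling frequencies in place of stages.

Three other ingredients have precedents. Minima of random ranks are a standard tool [Coh97]. Using one identity above the diagonal of an inverse and another below it goes back to Takahashi's recurrences [ET75]. The trace of $M$, which appears in Theorem 5, also governs the running time of Wilson's algorithm [Wil96].

When $P$ is given explicitly, almost-linear-time solvers are available [CKP+17]. Our question is what TD updates themselves can achieve.

## 2 Notation for Mixtures of Forward and Backward TD

We consider a Markov process with $S\ge2$ states, transition matrix $P$ and discount factor $0<\gamma<1$. Set $G_{\min}:=\min_xM_{xx}$ and $G_{\max}:=\max_xM_{xx}$. Recall that $1\le M_{xx}\le H$ and $M_{xy}\le M_{yy}$.

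**Definition 1 (Mixture).** *A mixture is a pair of nonnegative $S\times S$ matrices $a,b$ such that $w:=a+b$ has positive entries and $\sum_{x,y}w_{xy}\le S^2$. Its flow is*
$$\frac{d\hat M_{xy}}{dt}=a_{xy}\,(\mathrm{Id}+\gamma P\hat M-\hat M)_{xy}+b_{xy}\,(\mathrm{Id}+\gamma\hat MP-\hat M)_{xy}.\tag{1}$$

Forward TD is $a=1$, $b=0$. The mixture of [BTO21] is $a=b=\frac12$.

**Cost model.** At each step, the learner selects a forward update of entry $(x,y)$ with probability $a_{xy}/S^2$, or a backward update with probability $b_{xy}/S^2$. The entry moves by $\eta\le1$ times an unbiased estimate of its Bellman gap. The expected iterate is the Euler scheme for (1) with step $\eta/S^2$. So one unit of time costs $1/\eta$ sweeps, for every mixture.

**Norms.** Fix a positive probability vector $h$ with $\gamma h^\top P\le h^\top$. Any positive stationary distribution works, and $h_y=\sum_xM_{xy}/(SH)$ always works. When $P$ is doubly stochastic we take $h$ uniform. We measure errors by the density
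$$e_t(x,y):=(\hat M_t-M)_{xy}/h_y .$$
Then $\|e_t\|_\infty$ bounds the error on the value function of every reward bounded by $1$.

**Convergence time.** Set
$$T(x,y):=\int_0^\infty\sup_{\|e_0\|_\infty\le1}|e_t(x,y)|\,dt .$$
We write $T_{\max}$ for the maximum of $T$ over all entries and $T_{\rm av}$ for its average.

## 3 Ranked TD: Replacing the Horizon with the Number of Returns

All proofs are in the appendices.

### 3.1 The Two-Walker Interpretation

Let $X$ and $Y$ be independent killed random walks with the substochastic kernels
$$K(x,z):=\gamma P_{xz},\qquad K^*(y,z):=\gamma h_zP_{zy}/h_y .$$
Thus $X$ runs forward in time and $Y$ runs backward.

The *pair process* $W_t$ reads these two paths. At position $u=(x,y)$ it waits for an exponential time of rate $w_u$. It then advances $X$ by one step with probability $a_u/w_u$, and otherwise advances $Y$. It dies, at a time $\zeta$, when the walker being advanced dies.

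**Proposition 2 (Errors are carried by the pair process).** *We have $e_t(u)=\mathbb E_u[e_0(W_t)\mathbf 1_{t<\zeta}]$ and $T(u)=\mathbb E_u\zeta$.*

*The first time at which $\|e_t\|_\infty\le\frac12\|e_0\|_\infty$ holds for all $e_0$ lies between $T_{\max}/2$ and $2T_{\max}$. Writing the flow as $\dot e=-\mathcal Le$, every eigenvalue of $\mathcal L$ has real part at least $1/T_{\max}$.*

The supremum defining $T$ is attained by a constant error, which is the slow mode left over in [BTO21]. If all entries of $M$ are at least $cH/S$ and $h$ is uniform, then by positivity our lower bounds also apply, up to the factor $c$, to the relative error from $\hat M_0=0$.

**Proposition 3 (Mixtures that gain nothing).** *Let $P$ be doubly stochastic. Then $T_{\rm av}\ge H-1$ in each of the following cases:*

1. *only one equation is used: $a=0$ or $b=0$;*
2. *all entries are updated equally often: $w$ is constant;*
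3. *$a_{xy}$ depends only on $y$, and $b_{xy}$ only on $x$.*

The pair process makes about $H$ jumps before it dies. To make them quickly, it must be steered into a small set of pairs with high rates, and kept there. The only control is the choice of which walker moves.

### 3.2 Ranked TD: Continuous-Time Analysis

Assume that transitions start from a distribution $\rho>0$, which the learner cannot choose. Set
$$G_\rho:=\max_x\frac{M_{xx}}{S\rho_x}.$$
This is $G_{\max}$ when $\rho$ is uniform.

**Definition 4 (Ranked TD).** *Let $r$ be a uniformly random bijection from the states to $\{1,\dots,S\}$. Set $C_S:=\sum_{k\le S}1/k$ and $q_g:=1/(C_S\,r(g))$. Ranked TD is the mixture*
$$a_{xy}=\tfrac{S^2}2\,\rho_x\,q_y\,\mathbf 1_{r(y)\le r(x)},\qquad b_{xy}=\tfrac{S^2}2\,q_x\,\rho_y\,\mathbf 1_{r(x)<r(y)} .$$

The walker on the smaller rank waits, while the other one runs until it finds a still smaller rank. The two then exchange roles. Beating rank $k$ requires discovering about $S/k$ states, but the running walker moves at a speed of about $S/(k\log S)$. These effects nearly cancel, and there are about $\log S$ exchanges.

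**Theorem 5 (Convergence of ranked TD).** *For every $P$, $\gamma$ and $\rho$, with probability at least $1-\delta$ over the ranking,*
$$T_{\max}\le4\,G_\rho\,(1+\ln S)\Big(1+2\ln\frac{2S^2}\delta\Big).$$
*If $P$ is doubly stochastic and $\rho$ is uniform, then also*
$$\mathbb E_r\,T_{\rm av}\le8\,(1+\ln S)(1+\ln H)\,\frac{\operatorname{Tr}M}S .$$

The convergence time $H$ of TD is the largest eigenvalue of $M$. Up to logarithms, the second bound replaces it with the mean eigenvalue.

### 3.3 Ranked TD: Sampled Transitions

Assume now that $\rho$ is stationary, and take $h=\rho$. We store the density $m(x,y)=\hat M_{xy}/\rho_y$, whose true value is denoted $m^*$. Each step draws, independently of the past, a transition $s\to s'$ with $s\sim\rho$, an independent state $g\sim q$, and a fair coin.

- On heads, if $r(g)\le r(s)$, set
$$m(s,g)\leftarrow(1-\eta)\,m(s,g)+\eta\big(\mathbf 1_{s=g}/\rho_g+\gamma\,m(s',g)\big).$$
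- On tails, if $r(g)<r(s')$, set
$$m(g,s')\leftarrow(1-\eta)\,m(g,s')+\eta\,\gamma\,m(g,s).$$

**Theorem 6 (Ranked TD with sampling noise).** *Fix the ranking and $0<\eta<1$, and let $n_0:=\lceil2S^2T_{\max}/\eta\rceil$. After $n$ steps, every entry $u$ satisfies*
$$\mathbb E\big(m_n(u)-m^*(u)\big)^2\le2^{-\lfloor n/n_0\rfloor}\|m_0-m^*\|_\infty^2+\frac{2\eta}{1-\eta}\,\|m^*\|_\infty\,m^*(u).$$

The same proof gives the same noise term for ordinary forward TD. Only $n_0$ changes.

For instance, take $\rho$ uniform, $m_0=0$ and $\eta=\varepsilon^2/5$ with $\varepsilon\le1$. With probability at least $1-1/S$ over the ranking, every entry of $\hat M$ has root mean square error at most $\varepsilon G_{\max}$ after
$$O\big(G_{\max}\,\varepsilon^{-2}\log(2/\varepsilon)\,\log^2S\big)\text{ sweeps.}\tag{2}$$

## 4 Lower Bounds for All Mixtures

In this section $P$ is doubly stochastic. The mixture may depend on $P$ and $\gamma$ in any way.

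**Theorem 7 (Returns and squared logarithms are both necessary).** *Every mixture satisfies*
$$T_{\max}\ge T_{\rm av}\ge\max\Big\{\frac{G_{\min}}2,\ \frac{\log_2^2H}{100}\Big\}.$$

Thus ranked TD is optimal up to $O(\log^2S)$ whenever the diagonal entries of $M$ are comparable. It is optimal up to a constant when they are bounded and $S$ is polynomial in $H$.

Call $P$ *homogeneous* if the permutations of the states that preserve $P$ act transitively. Let $R_t$ be the number of distinct states visited at times $0,\dots,t$ by the undiscounted process, started from the uniform distribution. Define
$$\tau(n):=\sum_{t\ge0}\gamma^t\,\mathbb P(R_t\le n),\qquad\Gamma:=\Big(\sum_{k\ge0}\sqrt{\tau(2^k)/2^k}\Big)^2 .$$
So $\tau(n)$ is the expected discounted time needed to see more than $n$ states.

**Theorem 8 (The optimal mixture for a homogeneous process).** *If $P$ is homogeneous, then*
$$\frac{\Gamma}{750}\le\inf_{a,b}T_{\rm av}\le116\,\Gamma .$$
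*The upper bound holds for every doubly stochastic $P$. So do the bounds $\Gamma\le G_{\max}(5+\log_2H)^2$ and, for ranked TD with uniform $\rho$, $\mathbb E_rT_{\rm av}\le8(1+\ln S)\,\Gamma$.*

The upper bound uses the same ranking rule as Definition 4, with a distribution $q$ adapted to $\tau$. On homogeneous processes, not adapting $q$ costs at most one logarithm.

**Corollary 9 (Examples).** *For $H\ge2$, the convergence times $T_{\rm av}$ are as follows, with constants depending only on $d$.*

| Process | Forward TD, or equal mixture | Best mixture |
|---|---|---|
| Directed cycle, $H\le S$ | $H$ | $\Theta(\log^2H)$ |
| Simple random walk on $\mathbb Z/N$, $H=N^2$ | $H$ | $\Theta(\sqrt H)$ |
| Same on $(\mathbb Z/N)^2$ | $H$ | $\Theta(\log^3H)$ |
| Same on $(\mathbb Z/N)^d$, $d\ge3$ | $H$ | $\Theta(\log^2H)$ |

## 5 Comparison with the Sampled Bellman–Newton Update

The sampled update of [BTO21, Section 7.3] stores $\hat M_{xy}=\mathbf 1_{x=y}+m(x,y)\rho_y$ and starts from $m=0$. Each step draws a transition $s\to s'$ and two independent states $s_1,s_2\sim\rho$. With $D:=\gamma m(s',s_2)-m(s,s_2)$, its tabular form makes four simultaneous changes:
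$$\begin{aligned}m(s,s')&\mathrel{+}=\eta\gamma,&m(s_1,s')&\mathrel{+}=\eta\gamma\,m(s_1,s),\\ m(s,s_2)&\mathrel{+}=\eta D,&m(s_1,s_2)&\mathrel{+}=\eta\,m(s_1,s)\,D.\end{aligned}$$

**Theorem 10 (Sampling delays path composition).** *Consider the directed cycle on $S$ states, with $\rho$ uniform and $S$ large enough. Allow arbitrary learning rates, which may differ between the four terms and depend on the whole history.*

*With probability at least $1-1/S$, throughout the first $S^{9/4}/25$ steps, $\hat M_{xy}=0$ whenever the distance from $x$ to $y$ along the cycle exceeds $2S^{1/4}\ln S$.*

When $H=S$, every entry of $M$ is at least $\gamma^{S-1}\ge1/e$. So after $S^{1/4}/25$ sweeps, almost every entry of the Bellman–Newton estimate is still wrong by a constant. On the same process $G_{\max}<2$, and by (2) ranked TD reaches any fixed accuracy in $O(\log^2S)$ sweeps.

## 6 Discussion: Scope of the Results

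All results are tabular. They count updates, so they say nothing new about the number of distinct environment transitions required.

The lower bounds of Section 4 cover fixed sampling frequencies. They do not cover momentum or time-varying schedules.

The characterization up to a constant concerns $T_{\rm av}$ on homogeneous processes. If the diagonal of $M$ is very uneven, a gap remains between Theorems 5 and 7. We do not claim that the exponent in Theorem 10 is sharp.

## A Proofs for Section 3: Ranked TD

Since $(K^*)^n(y,z)=\gamma^nh_z(P^n)_{zy}/h_y$, both walkers have finite expected lifetime. Either walker, started at $z$, visits $z$ exactly $M_{zz}$ times in expectation.

**Proof of Proposition 2.** Subtract the two Bellman equations for $M$ from (1) and divide by $h_y$. This gives
$$\dot e(x,y)=a_{xy}\Big(\sum_zK(x,z)e(z,y)-e(x,y)\Big)+b_{xy}\Big(\sum_zK^*(y,z)e(x,z)-e(x,y)\Big),$$
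which is the Kolmogorov equation of the pair process. The formula for $e_t$ follows. The supremum defining $T$ is therefore $\mathbb P_u(\zeta>t)$, so $T(u)=\mathbb E_u\zeta$.

Let $t_{1/2}$ be the halving time. Markov's inequality gives $t_{1/2}\le2T_{\max}$. The Markov property gives $\mathbb P_u(\zeta>jt_{1/2})\le2^{-j}$, so $T_{\max}\le2t_{1/2}$.

Finally, $\mathcal LT=\mathbf 1\ge T/T_{\max}$. The matrix $e^{-t\mathcal L}$ is nonnegative, so $e^{-t\mathcal L}T\le e^{-t/T_{\max}}T$. As $T>0$, every solution is $O(e^{-t/T_{\max}})$, which bounds the eigenvalues. ∎

For doubly stochastic $P$, we use the following notation. Start the pair process from the uniform distribution, and let $\nu(u)$ be its expected number of visits to $u$. A jump from $u$ to itself counts as a new visit. Each jump is fatal with probability $1-\gamma$, so
$$\sum_u\nu(u)=H,\qquad T_{\rm av}=\sum_u\frac{\nu(u)}{w_u}.\tag{3}$$

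**Proof of Proposition 3.** In case 1, the jumps preserve the uniform distribution, so $\nu=H/S^2$. Then (3) and the convexity of $1/w$ give $T_{\rm av}\ge H$. In case 2, we have $w\le1$ and (3) gives the same bound.

In case 3, remove the killing. The generator is a sum of terms, each of which runs a doubly stochastic chain at a constant rate inside one row or one column. So the uniform distribution is invariant in continuous time, and the number $N_t$ of jumps before time $t$ has mean at most $t$. By Jensen's inequality, $\mathbb P(\zeta>t)=\mathbb E\gamma^{N_t}\ge\gamma^t$. Hence $T_{\rm av}\ge1/\ln(1/\gamma)\ge H-1$. ∎

Write $p(z):=r(z)/S$. For a positive decreasing function $\varphi$, consider the rates
$$a_{xy}=\tfrac12S\rho_x\,\varphi(p(y))\,\mathbf 1_{r(y)\le r(x)},\qquad b_{xy}=\tfrac12S\rho_y\,\varphi(p(x))\,\mathbf 1_{r(x)<r(y)}.\tag{4}$$
They form a mixture if $\sum_{k\le S}\varphi(k/S)\le S$. Ranked TD is the case $\varphi(p)=1/(C_Sp)$.

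**Lemma 11 (Decoupling the walkers).** *For the rates (4), $T(x,y)\le\Phi(x)+\Phi^*(y)$, where*
$$\Phi(x):=\mathbb E_x\sum_n\frac2{S\rho_{X_n}\,\varphi\big(\min_{i\le n}p(X_i)\big)} .$$
*The sum runs over the lifetime of $X$, and $\Phi^*$ is defined in the same way from $Y$.*

*Proof.* The walker that stays in place always has rank at most that of the walker that moves. By induction, it occupies the smallest rank seen so far by either walker.

So when $X$ is about to step from $X_n$, the position $y'$ of $Y$ satisfies $p(y')\le\min_{i\le n}p(X_i)$. The mean waiting time for this step is then at most the $n$-th term of the sum. The same holds for $Y$. Each step of each path is used at most once, which proves the claim. ∎

Suppose that $P$ is doubly stochastic and $\rho$ is uniform. Reversing a stationary path shows that $R_t$ has the same law for $P$ and for $P^\top$. Averaging Lemma 11 over the starting pair and the ranking then gives
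$$\mathbb E_rT_{\rm av}\le4\sum_{t\ge0}\gamma^t\,\mathbb E\,\frac1{\varphi(\beta_{R_t})}.\tag{5}$$
Here $\beta_j$ is the minimum of a uniform $j$-element subset of $\{1/S,2/S,\dots,1\}$, independent of the walk.

**Proof of Theorem 5.** Let $x_1,x_2,\dots$ be the distinct states visited by $X$, in order of discovery, and set
$$Z:=\sum_j\min_{i\le j}p(x_i).$$
Whenever $X_n=x_j$, we have $\min_{i\le n}p(X_i)\le\min_{i\le j}p(x_i)$. Conditionally on the path up to the discovery of $x_j$, the expected number of visits to $x_j$ is $M_{x_jx_j}$. Therefore, for each fixed ranking,
$$\Phi(x)\le2\,C_S\,G_\rho\,\mathbb E_xZ .\tag{6}$$

Now fix the path and let the ranking be random. Complete $(x_j)$ into a list of all the states, and set $k_j:=\min_{i\le j}r(x_i)$. Given the first $j<S$ ranks, the next one is uniform among $S-j$ values, which include $1,\dots,k_j-1$. Thus
$$\mathbb E[k_{j+1}\mid r(x_1),\dots,r(x_j)]=k_j-\frac{k_j(k_j-1)}{2(S-j)}\le k_j\exp\Big(-\frac{k_j-1}{2S}\Big).$$
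So $k_j\exp\big(\sum_{i<j}(k_i-1)/(2S)\big)$ is a supermartingale. Since $k_1\le S$, $k_S=1$ and $Z\le1+\sum_{i<S}(k_i-1)/S$, we obtain
$$\mathbb E_r\,e^{(Z-1)/2}\le S .$$

The law of $X$ does not depend on the ranking. Jensen's inequality therefore gives $\mathbb E_r\exp\big((\mathbb E_xZ-1)/2\big)\le S$. By Markov's inequality, $\mathbb E_xZ\le1+2\ln(2S^2/\delta)$ except with probability $\delta/(2S)$. Take a union bound over both walkers and all starting states. Then (6), Lemma 11 and $C_S\le1+\ln S$ prove the first claim.

For the second claim, $\mathbb E\beta_j=\frac{S+1}{S(j+1)}\le1/j$, so (5) becomes
$$\mathbb E_rT_{\rm av}\le4\,C_S\sum_t\gamma^t\,\mathbb E[1/R_t].\tag{7}$$
Let $I_t$ count the pairs $(i,j)\in\{0,\dots,t\}^2$ at which the undiscounted process is in the same state. By Cauchy–Schwarz, $(t+1)^2\le R_tI_t$. By stationarity, $\mathbb EI_t\le2(t+1)\sum_{j\le t}\operatorname{Tr}(P^j)/S$. Hence
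$$\sum_t\gamma^t\,\mathbb E[1/R_t]\le2\sum_j\frac{\operatorname{Tr}P^j}S\sum_{t\ge j}\frac{\gamma^t}{t+1}\le2\,\frac{\operatorname{Tr}M}S\,(1+\ln H).\qquad∎$$

**Proof of Theorem 6.** By stationarity, $s'$ has law $\rho$, and $s$ given $s'$ follows the reversed kernel $K^*/\gamma$. So each step selects the entry $u$ with probability $w_u/S^2$. It then draws $u'\sim Q(u,\cdot)$, where $Q$ is the jump kernel of the pair process without killing.

Set $f(x,y):=\mathbf 1_{x=y}/\rho_y$. The two Bellman equations give $m^*=f+\gamma Qm^*$. Also $\mathcal L=\operatorname{diag}(w)(\mathrm{Id}-\gamma Q)$.

The new error at $u$ is $(1-\eta)A+\eta B+\eta\xi$, where
$$A:=e(u),\qquad B:=\gamma e(u'),\qquad\xi:=f(u)+\gamma m^*(u')-m^*(u).$$
Given $u$ and the past, $\xi$ has mean zero and a variance $\sigma^2(u)$. We have
$$((1-\eta)A+\eta B)^2=(1-\eta)A^2+\eta B^2-\eta(1-\eta)(A-B)^2 .$$
The cross term with $\eta\xi$ has conditional mean
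$$2\eta^2\,\mathbb E[\xi(B-A)]\le\eta(1-\eta)\,\mathbb E(A-B)^2+\frac{\eta^3}{1-\eta}\,\sigma^2(u).$$
So the new squared error has conditional mean at most $(1-\eta)A^2+\eta\,\mathbb EB^2+\frac{\eta^2}{1-\eta}\sigma^2(u)$.

Define
$$V:=(\mathrm{Id}-\gamma^2Q)^{-1}\sigma^2,\qquad J:=\mathrm{Id}-\tfrac\eta{S^2}\mathcal L,\qquad J_2:=\mathrm{Id}-\tfrac\eta{S^2}\operatorname{diag}(w)(\mathrm{Id}-\gamma^2Q).$$
The preceding bound says that $v_n:=\mathbb Ee_n^2-\frac\eta{1-\eta}V$ satisfies $v_{n+1}\le J_2v_n$. Since $0\le J_2\le J$ entrywise, we get $v_n\le\|e_0\|_\infty^2\,J^n\mathbf 1$.

The vectors $J^n\mathbf 1$ decrease with $n$ and sum to $S^2T/\eta$. Hence $J^{n_0}\mathbf 1\le\frac12\mathbf 1$, and $J^n\mathbf 1\le2^{-\lfloor n/n_0\rfloor}\mathbf 1$.

It remains to bound $V$, by the usual second-moment identity [Sob82]. With squares taken entrywise, $\sigma^2=\gamma^2Q(m^{*2})-(m^*-f)^2$. Therefore
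$$(\mathrm{Id}-\gamma^2Q)(V+m^{*2})=2m^*f-f^2\le2\|m^*\|_\infty f .$$
As $(\mathrm{Id}-\gamma^2Q)^{-1}f\le m^*$, this gives $V\le2\|m^*\|_\infty m^*$. ∎

## B Proofs for Section 4: Lower Bounds and the Optimal Mixture

We keep the notation of (3). The next lemma turns bounds on the time spent outside small sets into a bound on $T_{\rm av}$.

**Lemma 12 (Adding up the scales).** *Let $d_0,d_1,\dots\ge0$. Assume that for every $k$ and every set $A$ of at most $2^{-k}S^2/8$ pairs, $\nu(A^c)\ge d_0+\dots+d_k$. Then*
$$T_{\rm av}\ge\frac1{16}\Big(\sum_k\sqrt{d_k2^{-k}}\Big)^2 .$$

*Proof.* For $0\le v<1$, let $\omega(v)$ be the $(\lfloor vS^2\rfloor+1)$-th largest entry of $w$. This function is nonincreasing and has integral at most $1$. Set $\omega_k:=\omega(2^{-k}/8)$. Integrating over the disjoint intervals $(2^{-k}/16,\,2^{-k}/8]$ gives $\sum_k2^{-k}\omega_k\le16$.

The set $\{w>\omega_k\}$ has at most $2^{-k}S^2/8$ elements, and $\omega_k$ is nondecreasing in $k$. So for every $z>0$,
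$$\nu\{u:1/w_u>z\}\ge\sum_{k:\,1/\omega_k>z}d_k .$$
Integrating over $z$ and using (3) gives $T_{\rm av}\ge\sum_kd_k/\omega_k$. The Cauchy–Schwarz inequality concludes. ∎

**Proof of Theorem 7.** Consider a visit of the pair process to $(x,y)$ that is followed by a step of $X$. It uses up one visit of $X$ to $x$, and it requires the full path of $Y$ to contain $y$.

From a uniform start, each walker visits each state $H/S$ times in expectation. So $Y$ reaches $y$ with probability $H/(SM_{yy})$. Using the independence of the two paths, and adding the symmetric term, we get
$$\nu(x,y)\le\frac{H^2}{S^2}\Big(\frac1{M_{xx}}+\frac1{M_{yy}}\Big)\le\frac{2H^2}{S^2G_{\min}} .$$
By (3) and Cauchy–Schwarz,
$$S^2\,T_{\rm av}\ge\Big(\sum_u\sqrt{\nu(u)}\Big)^2\ge\frac{H^2}{\max\nu}\ge\frac{S^2G_{\min}}2 .$$

For the second bound, let $n=2^k$ and $|A|\le S^2/(8n)$. The expected number of visits made with fewer than $n$ previous jumps is $\theta:=\sum_{t<n}\gamma^t$. Each such visit is at some $(X_i,Y_j)$ with $i+j<n$, and each index pair $(i,j)$ occurs at most once. So the expected number of these visits in $A$ is at most
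$$\frac{|A|}{S^2}\sum_{i+j<n}\gamma^{i+j}\le\frac{|A|}{S^2}\,n\theta\le\frac\theta8 .$$

Lemma 12 thus applies with $d_k:=\frac78\sum_{2^{k-1}<t+1\le2^k}\gamma^t$. If $2^k\le H$, each term $\gamma^t$ is at least $\gamma^{H-1}\ge1/e$, so $d_k2^{-k}\ge7/(16e)$. There are at least $\log_2H$ such values of $k$, and $7/(256e)>1/100$. ∎

**Proof of Theorem 8.** Set $\delta_k:=\sum_t\gamma^t\,\mathbb P(2^{k-1}<R_t\le2^k)$, so that $\tau(2^k)=\delta_0+\dots+\delta_k$.

*Lower bound.* Let $n=2^k$ and $|A|\le S^2/(8n)$. Let $\sigma_X$ be the number of times at which $X$ is alive and has seen at most $n$ states. Define $\sigma_Y$ likewise. By time reversal, both have the tail
$$F(t):=\mathbb P(\sigma_X>t)=\gamma^t\,\mathbb P(R_t\le n).$$
The Markov property and homogeneity give $F(2t)\le F(t)^2$. Since $F$ is nonincreasing,
$$\mathbb E\min(\sigma_X,\sigma_Y)=\sum_tF(t)^2\ge\sum_tF(2t)\ge\tau(n)/2 .$$

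Call a visit at $(X_i,Y_j)$ *early* if $i<\sigma_X$ and $j<\sigma_Y$. There are at least $\min(\sigma_X,\sigma_Y)$ early visits.

An early visit to $A$ followed by a step of $X$ uses up one index $i<\sigma_X$. It also requires $(X_i,y_l)\in A$ for some $l\le n$, where $y_l$ is the $l$-th state discovered by $Y$. By homogeneity,
$$\mathbb P(i<\sigma_X,\,X_i=x)=F(i)/S,\qquad\mathbb P(y_l\text{ exists and equals }y)\le1/S .$$
By independence, the expected number of these visits is at most $\tau(n)\,n|A|/S^2\le\tau(n)/8$. The same bound holds for steps of $Y$. Hence $\nu(A^c)\ge\tau(n)/4$.

Lemma 12 with $d_k=\delta_k/4$ now gives $T_{\rm av}\ge\frac1{64}\big(\sum_k\sqrt{\delta_k2^{-k}}\big)^2$. Moreover,
$$\sqrt\Gamma\le\sum_k\sum_{j\le k}\sqrt{\delta_j2^{-j}}\;2^{-(k-j)/2}=(2+\sqrt2)\sum_j\sqrt{\delta_j2^{-j}} .$$
The lower bound follows because $64(2+\sqrt2)^2<750$.

*Upper bound.* Use the rates (4) with $\rho$ uniform and
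$$\varphi(p):=\sum_k\frac{c_k2^k}{(1+2^kp)^2},\qquad c_k:=\sqrt{\frac{\tau(2^k)}{2^k\,\Gamma}} .$$
This function is decreasing, and $\int_0^\infty\varphi=\sum_kc_k=1$. So these rates form a mixture.

For every integer $0\le i\le S$, we have $\mathbb P(S\beta_j>i)\le(1-i/S)^j\le e^{-ij/S}$. As $j\le S$, it follows that $\beta_j$ is stochastically smaller than $(1+\chi)/j$, where $\chi$ is exponential with mean $1$. For $2^{k-1}<j\le2^k$, keeping only the $k$-th term of $\varphi$ gives
$$\mathbb E\frac1{\varphi(\beta_j)}\le\frac{\mathbb E(3+2\chi)^2}{c_k2^k}=\frac{29}{c_k2^k}.$$
By (5), $\mathbb E_rT_{\rm av}\le116\sum_k\delta_k/(c_k2^k)\le116\,\Gamma$. Some ranking does at least as well as this average.

*Remaining claims.* For ranked TD, (7) gives $\mathbb E_rT_{\rm av}\le8C_S\sum_k\delta_k2^{-k}\le8C_S\Gamma$.

While $R_t\le n$, the walker is at one of the first $n$ states it discovered. Thus $\tau(n)\le\min(nG_{\max},H)$. In the series for $\sqrt\Gamma$, each term with $2^k\le H$ is at most $\sqrt{G_{\max}}$, and the other terms sum to at most $2+\sqrt2$. Hence $\Gamma\le G_{\max}(5+\log_2H)^2$. ∎

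**Proof of Corollary 9.** All four processes are homogeneous. The middle column follows from (3) with $w=1$.

On the directed cycle, $G_{\max}=1/(1-\gamma^S)<2$. On the torus, the standard bound $(P^t)_{xx}\le C_d((1+t)^{-d/2}+N^{-d})$ gives $G_{\max}=O(1)$ for $d\ge3$ and $G_{\max}=O(\log H)$ for $d=2$. Theorems 7 and 8 then settle the cycle, the case $d\ge3$, and the upper bound for $d=2$.

For $d=2$, the range on the torus is at most the range in $\mathbb Z^2$, whose mean is $O(t/\log t)$ [DE51]. Markov's inequality gives $\tau(n)=\Omega(n\log n)$ for $2\le n\le N$. Thus $\sqrt\Gamma=\Omega(\sum_{k\le\log_2N}\sqrt k)$, and $\Gamma=\Omega(\log^3H)$.

For $d=1$, the mean time to see $n+1\le N$ states is $n(n+1)/2$. So $\tau(n)\le\min(n^2,H)$ for all $n$, and $\Gamma=O(\sqrt H)$. The lower bound follows from Theorem 7, because $G_{\min}\ge H/S=\sqrt H$. ∎

## C Proof for Section 5: Sampled Bellman–Newton

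**Proof of Theorem 10.** We define a growing set of *known* directed paths on the cycle. Initially, all single edges are known. A sample $(s_1,s,s_2)$ adds the following paths.

- *Front extension:* a known path from $s'$ to $s_2$, preceded by the edge $s\to s'$.
- *Back extension:* a known path from $s_1$ to $s$, followed by the edge $s\to s'$.
- *Composition:* a known path from $s_1$ to $s$, followed either by a known path from $s$ to $s_2$, or by the edge $s\to s'$ and a known path from $s'$ to $s_2$.

By induction, $m(x,y)\ne0$ implies that some path from $x$ to $y$ is known. This holds for all learning rates. So it suffices to bound the length of known paths.

Set $\ell:=\lfloor S^{1/4}/2\rfloor$ and $n:=\lfloor S^{9/4}/25\rfloor$. For large $S$, we have $n\le\ell S^2/11$.

*Runs of extensions are short.* A run of $\ell$ successive extensions is specified by two initial endpoints, $\ell$ choices of front or back, and $\ell$ increasing step numbers. At each of these steps, two coordinates of the sample are prescribed. So the probability that such a run exists is at most
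$$S^2\,2^\ell\binom n\ell S^{-2\ell}\le S^2\Big(\frac{2en}{\ell S^2}\Big)^\ell\le S^2\,2^{-\ell}.$$

Suppose there is no such run. Then every known path has a derivation of the following form. It is a binary tree whose leaves are edges and whose internal nodes are compositions, and each node is followed by fewer than $\ell$ extensions. A derivation with $k$ compositions has $2k+1$ nodes, so its path has length at most $(2k+1)\ell$.

*Derivations have few compositions.* The $k$ samples required by the compositions are determined by:

- the starting state, with $S$ choices;
- the shape of the tree, with at most $4^k$ choices;
- the length of each of the $k+1$ leaves after its extensions, with $\ell$ choices each;
- the type of each composition and its numbers of front and back extensions, with at most $2\ell^2$ choices each.

This makes at most $S\ell(8\ell^3)^k$ possibilities.

If $(2k+1)\ell<S$, the path visits no state twice. Different compositions produce different subpaths of it, so they require different samples. The probability that $k$ given distinct samples all occur within $n$ steps is at most $(n/S^3)^k$. Thus a derivation of this form with $k$ compositions exists with probability at most
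$$S\ell\Big(\frac{8\ell^4}{11S}\Big)^k\le S\ell\,22^{-k}.$$

Let $k_0:=\lceil\ln S\rceil$. A derivation with at least $k_0$ compositions contains one with between $k_0$ and $2k_0-1$ compositions: take a minimal subtree with at least $k_0$ of them. In this range, $(2k+1)\ell<S$ for large $S$. Since $22>e^3$, the probability of any such derivation is at most $2\ell/S^2$.

The two failure probabilities sum to at most $1/S$ for large $S$. Outside these events, every known path has length at most $(2k_0-1)\ell\le2S^{1/4}\ln S$. ∎
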